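\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Pt}{\operatorname{P}_{\theta}}
\newcommand{\N}{\mathcal{N}}

\title{Asymptotic Normality after Early Detection of a Side Effect:\\ A Fixed-Sample Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A vaccination campaign can be monitored for a side effect by halting it once $k+1$ cases have occurred or $N$ people have been vaccinated, whichever comes first. The main theorem of \citet{WB1} states that the proportion of cases at termination, centered and scaled by the square root of the random sample size, is asymptotically normal. Their argument relies on the Anscombe--R\'enyi theorem for randomly indexed sums.

We give a short elementary proof. For a given level $t$, we exhibit a non-random sample size $n$ such that, on every sample path, the stopped statistic and the statistic based on $n$ observations lie on the same side of $t$. The theorem then follows from the de Moivre--Laplace theorem alone. The proof treats all values of the parameter at once and needs no relation between $N$ and $k$. The same identity also gives an explicit bound on the error of the normal approximation.

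\medskip
\noindent\textbf{\textit{Keywords:}} Curtailed sequential test; Post-test estimator; Asymptotic normality.
\end{abstract}

\section{Introduction}\label{s1}

When a new vaccine is given to a large population, as happened during the COVID-19 pandemic, reports of side effects arrive one at a time, and an excess of them should be acted on quickly. Let $\theta\in(0,1)$ be the probability of a side effect and $\theta_0$ its largest acceptable value. For the hypotheses
\begin{equation}\label{hyp}
H_0:\theta\le\theta_0\quad\text{against}\quad H_1:\theta>\theta_0,
\end{equation}
\citet{WB1} studied the test that rejects $H_0$ at the $(k+1)$st case and otherwise ends after $N$ observations. Their main result (Theorem 5 there) is the asymptotic normality of the sample proportion at termination, which justifies the usual confidence interval for $\theta$.

The difficulty is that the sample size $M$ depends on the data. Wang and Boukai condition on the decision of the test, and handle rejection by the random-index central limit theorem of \citet{Ans} and \citet{Ren}. The conditioning step needs repair at $\theta=\theta_0$ (see Remark~\ref{gap}). The standard remedy, and the shortest argument from existing theory that we know, is to apply the random-index theorem to $M$ itself. Written out, that argument has three steps besides the ordinary central limit theorem: a law of large numbers for $M$, a bound on the fluctuation of the partial sums over the likely range of $M$ (by Kolmogorov's maximal inequality, see \citet{Gut}, or by Wald's second-moment identity), and Slutsky's theorem. The sequel on multiple side effects, \citet{WB2}, also draws on limit theorems for stopped sums.

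The proof given here needs none of these three steps. They are replaced by one identity between events. The underlying idea, turning a statement about a passage time into one about a sum with a fixed number of terms, is classical in renewal theory (see \citet[Section XIII.6]{Fel}). Orderings of the terminal outcomes of a binomial sampling plan are likewise familiar from exact interval estimation, as in \citet{JT}. The closest earlier result we know is Theorem 1 of \citet{Chen}, which expresses the distribution function of the \emph{unscaled} estimator under this sampling scheme through fixed-sample probabilities. It contains the distributional form of our identity at $t=0$. What we add is that the random factor $\sqrt M$ can be carried through the inversion exactly, with the level $t$ unchanged, so that no error term is left to estimate.

Section~\ref{s2} recalls the procedure. Section~\ref{s3} contains the identity and the complete proof of the theorem, followed by some consequences. Section~\ref{s4} illustrates the identity and Section~\ref{s5} discusses its scope. A supplementary error bound is proved in Section~\ref{s6}.

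\section{The Curtailed Sequential Procedure}\label{s2}

Let $X_1,X_2,\dots$ be an infinite sequence of independent Bernoulli variables with mean $\theta\in(0,1)$ and variance $\sigma^2=\theta(1-\theta)$, and let $S_m=X_1+\dots+X_m$. Given integers $N\ge1$ and $k\ge0$, observation ends at
\[
M=\min\{m\ge1:\ S_m=k+1\ \text{ or }\ m=N\}.
\]
Directly from this definition,
\begin{equation}\label{facts}
S_m\le k\ \text{ for } m<M,\qquad S_M\le k+1,\qquad S_M=k+1\ \text{ if } M<N.
\end{equation}

For error probabilities $\alpha,\beta\in(0,1)$ and the local alternative $\theta_1=\theta_0(1+\delta)$, the design of \citet[equations (33) and (34)]{WB1} is
\begin{equation}\label{design}
N^*_\delta=\left[\left(\frac{z_\alpha\sigma_0+z_\beta\sigma_1}{\theta_0\delta}\right)^2\right],
\qquad
k^*_\delta=\left[N^*_\delta\theta_0+z_\alpha\sigma_0\sqrt{N^*_\delta}-\frac12\right].
\end{equation}
Here $[\,\cdot\,]$ is the nearest integer, $\sigma_i^2=\theta_i(1-\theta_i)$, and $z_p=\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function. It is understood that $z_\alpha+z_\beta\ne0$, that is, $\alpha+\beta\ne1$.\footnote{This condition is implicit in \citet{WB1}: without it $N^*_\delta$ stays bounded and no normal limit is possible. Upper quantiles are the ones that reproduce their numerical designs.} We write $M^*_\delta$ for $M$ under this design.

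\section{Post-Test Estimation}\label{s3}

The post-test estimator is $\hat\theta_M=S_M/M$. It equals $(k+1)/M$ upon rejection and $S_N/N$ otherwise. For $m\ge1$, put
\[
Z_m=\frac{S_m-m\theta}{\sqrt m}\qquad\text{and}\qquad g(m)=\frac{k+1-m\theta}{\sqrt m}=\frac{k+1}{\sqrt m}-\theta\sqrt m .
\]
Thus $Z_M=\sqrt M(\hat\theta_M-\theta)$ is the statistic of interest, and $g$ is the rejection boundary on the same scale. Note that $g$ is non-random and decreasing.

\begin{lemma}\label{key}
Let $t<g(1)$, and let $n$ be the largest $m\in\{1,\dots,N\}$ with $g(m)>t$. Then
\begin{equation}\label{id}
\{Z_M\le t\}=\{Z_n\le t\}.
\end{equation}
\end{lemma}

\begin{proof}
There is nothing to prove when $M=n$.

If $M<n$, then $S_n\ge S_M=k+1$ by \eqref{facts}. So $Z_M=g(M)$ and $Z_n$ are both at least $g(n)$, which exceeds $t$.

If $M>n$, then $Z_M\le g(M)\le g(n+1)$. Also $S_n\le k$ by \eqref{facts}, and $Z_n\le(1-\theta)\sqrt n$ because $S_n\le n$. Hence
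\[
\sqrt{n+1}\,Z_n=S_n-n\theta+\frac{Z_n}{\sqrt{n+1}+\sqrt n}\le k-n\theta+(1-\theta)=\sqrt{n+1}\,g(n+1).
\]
So $Z_M$ and $Z_n$ are both at most $g(n+1)$, which is at most $t$ by the choice of $n$, since $n+1\le M\le N$.
\end{proof}

\subsection{Asymptotic Properties}

We use a single outside fact, the de Moivre--Laplace theorem \citep[Chapter VII]{Fel}: for each $\theta\in(0,1)$ and $t\in\mathbb R$,
\begin{equation}\label{dml}
\Pt(Z_n\le t)\to\Phi(t/\sigma)\quad\text{as } n\to\infty .
\end{equation}
The second assertion below is Theorem 5 of \citet{WB1}.

\begin{thm}\label{main}
Let $\theta\in(0,1)$. If $N\to\infty$ and $k\to\infty$ in any manner, then
\[
\sqrt M\,(\hat\theta_M-\theta)\xrightarrow{D}\N\bigl(0,\theta(1-\theta)\bigr).
\]
In particular, $\sqrt{M^*_\delta}\,(\hat\theta_{M^*_\delta}-\theta)\xrightarrow{D}\N\bigl(0,\theta(1-\theta)\bigr)$ as $\delta\to0$.
\end{thm}

\begin{proof}
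Fix $t\in\mathbb R$. For each fixed $m$ we eventually have $N\ge m$ and $g(m)>t$. So the non-random integer $n$ of Lemma~\ref{key} is eventually defined, and $n\to\infty$. By \eqref{id} and \eqref{dml},
\[
\Pt(Z_M\le t)=\Pt(Z_n\le t)\longrightarrow\Phi(t/\sigma).
\]
In \eqref{design}, $z_\alpha\sigma_0+z_\beta\sigma_1\to(z_\alpha+z_\beta)\sigma_0\ne0$ as $\delta\to0$. Hence $N^*_\delta\to\infty$, and therefore $k^*_\delta\to\infty$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper consists of comments and consequences.

\begin{rem}\label{gap}
The proof in \citet{WB1} replaces the conditional distributions of $Z_M$, given the decision of the test, by unconditional ones. This is harmless when $\theta\ne\theta_0$, since one decision then has probability tending to one. At $\theta=\theta_0$, however, \eqref{design} gives $g(N)\to z_\alpha\sigma_0$, and the rejection event $\{Z_N\ge g(N)\}$ has probability tending to $\alpha$. On that event $Z_M=g(M)\ge g(N)$, so the conditional distribution has no normal limit. The proof above involves no conditioning and includes this case.
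\end{rem}

\begin{rem}
Since $M\ge\min\{N,k+1\}\to\infty$, Theorem~\ref{main} gives $\hat\theta_M-\theta=Z_M/\sqrt M\to0$ in probability. As $0\le\hat\theta_M\le1$, bounded convergence gives $E_\theta(\hat\theta_M)\to\theta$ and $Var_\theta(\hat\theta_M)\to0$. This is Theorem 4 of \citet{WB1}. By Slutsky's theorem, their interval $\hat\theta_M\pm z_{\gamma/2}\{\hat\theta_M(1-\hat\theta_M)/M\}^{1/2}$ then has limiting coverage $1-\gamma$.
\end{rem}

Because \eqref{id} is exact, fixed-sample error bounds also pass to the stopped statistic.

\begin{thm}\label{rate}
For all $\theta\in(0,1)$, $N\ge1$ and $k\ge0$,
\[
\sup_{x\in\mathbb R}\left|\Pt\left(\sqrt M\,(\hat\theta_M-\theta)\le\sigma x\right)-\Phi(x)\right|
\le\frac{2}{\sqrt{(1-\theta)\min\{N\theta,\,k+1\}}}.
\]
\end{thm}

The proof is deferred to Section~\ref{s6}.

\section{Illustration with a COVID-19 Side Effect Design}\label{s4}

In their analysis of the allergic reactions reported by \citet{Bea}, \citet[Section 4, scenario (ii)]{WB1} use $N=20934$ and $k=52$. Take $\theta=0.003$, their alternative, and $t=1.96\,\sigma\approx0.107192$. Since $g(13513)\approx0.107196$ and $g(13514)\approx0.107166$, the level $t$ corresponds to $n=13513$. Since $g(N)\approx-0.068>-t$, the level $-t$ corresponds to $n=N$. Lemma~\ref{key} therefore gives, exactly,
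\[
\Pt\left(-t<\sqrt M\,(\hat\theta_M-\theta)\le t\right)=\Pt(S_{13513}\le52)-\Pt(S_{20934}\le47).
\]
As the example shows, $n$ depends on the level. The lemma does not assert that $Z_M$ has the distribution of any single $Z_n$, and one level at a time is all that convergence in distribution requires.

\section{Summary and Discussion}\label{s5}

We have shown that, level by level, the distribution function of the standardized post-test estimator coincides with that of a standardized binomial variable. Asymptotic normality follows without any estimate of the random sample size, any control of the fluctuations of the partial sums, or any distinction between $\theta<\theta_0$, $\theta=\theta_0$ and $\theta>\theta_0$. The one limit theorem used, \eqref{dml}, is also used in the original proof, and is itself the special case $k\ge N$ of Theorem~\ref{main}.

The simplification comes from two features of the problem: the count $S_m$ rises by steps of zero or one, and the rejection boundary for it is flat. The Anscombe--R\'enyi theorem uses neither feature, and it remains the natural tool for general stopping rules and for the joint behavior of several side effects.

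\section{An Additional Technical Proof}\label{s6}

Nothing in this section is needed for Theorem~\ref{main}. We use the Berry--Esseen inequality for identically distributed summands, whose constant may be taken to be $1/2$ \citep{She}. Since $E_\theta|X_1-\theta|^3\le\sigma^2$, it gives, for all $n\ge1$ and $x\in\mathbb R$,
\begin{equation}\label{be}
|\Pt(Z_n\le\sigma x)-\Phi(x)|\le\frac{E_\theta|X_1-\theta|^3}{2\sigma^3\sqrt n}\le\frac{1}{2\sigma\sqrt n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{rate}]
Put $r=k+1$, $v=(1-\theta)\min\{N\theta,r\}$ and $x_0=\sqrt{r/2}$. The claim is trivial for $v\le4$, so assume $v>4$, and hence $r>4$.

First let $x\le x_0$. Then $t=\sigma x<r-1<g(1)$, so Lemma~\ref{key} applies. If $n=N$, then $n\sigma^2\ge v$. If $n<N$, put $u=(n+1)\theta$. From $g(n+1)\le t\le x_0\sqrt\theta$ we get $r\le u+x_0\sqrt u$, which forces $u\ge r/2$. Thus $n\theta\ge u/2\ge r/4$. In both cases $n\sigma^2\ge v/4$, and \eqref{id} and \eqref{be} give
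\begin{equation}\label{central}
|\Pt(Z_M\le\sigma x)-\Phi(x)|\le v^{-1/2},\qquad x\le x_0 .
\end{equation}

Now let $x>x_0$. By monotonicity in $x$ and \eqref{central} at $x_0$, both $\Pt(Z_M>\sigma x)$ and $1-\Phi(x)$ lie between $0$ and $1-\Phi(x_0)+v^{-1/2}$. By Chebyshev's inequality and symmetry, $1-\Phi(x_0)\le1/(2x_0^2)=1/r\le v^{-1/2}$. The two probabilities therefore differ by at most $2v^{-1/2}$.
\end{proof}

\end{document}
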